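# Exceptional times of controllability to zero for equations with memory of fractional type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandolfi proved that a diffusion equation with sectorial memory kernels, unless it reduces to the heat equation, can be controllable to zero by smooth compactly supported controls only at a discrete set of times. We study such times for equations of fractional order $\alpha\in(0,1)$, with bounded controls acting on the boundary or in a subregion which is not dense. If the argument of the symbol is bounded by $\pi(1-\alpha/2)$ at high frequencies, there is no such time. If any larger bound is allowed, then for every finite or lacunary increasing sequence of times there is an analytic kernel for which the equation is controllable to zero at all of them. When moreover $\alpha\le 2/d$, where $d$ is the space dimension, the kernel can be chosen so that every uncontrolled solution vanishes at each of these times.

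## 1 Introduction

We consider the equation with memory
$$
\int_0^tK(t-s)w'(s)\,ds=\Delta w(t)+\int_0^tN(t-s)\Delta w(s)\,ds+F(t),\qquad w(0)=w_0\in L^2(\Omega),\tag{1}
$$
in a bounded connected open set $\Omega\subset\mathbb R^d$ with smooth boundary. We impose $w=f$ on a nonempty relatively open set $\Gamma_a\subseteq\partial\Omega$, and $w=0$ on the rest of the boundary. The control is either $f$, with $F=0$, or $F$, supported in a nonempty open set $\Omega_a\subseteq\Omega$, with $f=0$. Accordingly, $U$ denotes $L^2(\Gamma_a)$ or $L^2(\Omega_a)$.

The *symbol* of (1) is
$$
\phi(\lambda)=\frac{\lambda\hat K(\lambda)}{1+\hat N(\lambda)},
$$
where the hat denotes the Laplace transform. It equals $\lambda$ for the heat equation and $\lambda^\alpha$ for the equation with a Caputo derivative.

Pandolfi [11] studied (1) when $\phi$ maps a sector larger than the right half plane into a sector which omits the negative axis. He showed that, unless (1) reduces to the heat equation, controllability to zero by smooth compactly supported controls fails at all times outside a set $\mathcal Z$ without accumulation points in $(0,+\infty)$. His argument gives no information at the times in $\mathcal Z$. *We ask when this exceptional set can be removed from the theorem, and how many times of controllability it can contain.*

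The answer depends on two numbers. We write $\mathcal K(\alpha,\beta)$ for the systems whose symbol satisfies $|\phi(\lambda)|\asymp|\lambda|^\alpha$ and $|\arg\phi(\lambda)|\le\beta$ for large $\lambda$ in the sector. The precise conditions are in Assumption 3.

**Definition 1.** System (1) is *controllable to zero at time $T$* if for every $w_0\in L^2(\Omega)$ there is a control in $L^\infty(0,T;U)$ such that $w(T)=0$. Nothing is required after time $T$.

A nonempty set $S=\{T_1<T_2<\cdots\}\subset(0,+\infty)$ is *lacunary* if $T_{j+1}\ge qT_j$ for all $j$ and some $q>1$. Finite sets are included. ∎

Let $0<\mu_1<\mu_2<\cdots$ be the *distinct* Dirichlet eigenvalues of $-\Delta$ in $\Omega$. Our result is the following.

**Theorem 2.** *Let $0<\alpha<1$ and $0<\beta<\pi$.*

1. *If $\beta\le\pi(1-\alpha/2)$, no system in $\mathcal K(\alpha,\beta)$ is controllable to zero at any time $T>0$. For distributed controls we assume here that $\Omega\setminus\operatorname{cl}\Omega_a\ne\emptyset$.*

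2. *Let $\beta>\pi(1-\alpha/2)$ and let $S$ be lacunary. There is a system in $\mathcal K(\alpha,\beta)$ which is controllable to zero at every $T\in S$, from every $\Omega_a$ and from every $\Gamma_a$, with controls in $C^\infty([0,T];U)$. In this system $N=0$, the kernel $K$ is real analytic on $(0,+\infty)$, and $|K(t)|\le Ct^{-\alpha}e^{-ct}$ with $c>0$.*

3. *The system in item 2 can be chosen so that every solution with zero control vanishes at every $T\in S$ if and only if*
$$
\#\{n:\mu_n\le x\}=O(x^{1/\alpha}),\qquad x\to+\infty.\tag{2}
$$

By Weyl's law, (2) holds whenever $\alpha\le2/d$. The zero control is admissible in [11]. So item 3 shows that, in every region and with the definitions of that paper, controllability to zero at all the times of a lacunary sequence does not characterize the heat equation.

In short: *up to the angle $\pi(1-\alpha/2)$ there is no time of controllability, and beyond this angle there can be infinitely many, at prescribed positions.*

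The paper is arranged as follows. Section 1.1 contains the assumptions and Section 1.2 discusses earlier work. Section 2 proves item 1 and the necessity of (2). Section 3 constructs the kernels and the controls. Three auxiliary estimates are proved in the Appendix.

### 1.1 The assumptions and the representation of the solutions

We put $\Sigma_\vartheta=\{\lambda\ne0:|\arg\lambda|<\vartheta\}$ and $\rho=1/\alpha$.

**Assumption 3.** System (1) belongs to $\mathcal K(\alpha,\beta)$ if there are $0<\theta<\theta_A<\pi/2$ such that:

1. $K$ and $N$ are real functions, and $e^{-ct}K$, $e^{-ct}N$ are integrable on $(0,+\infty)$ for every $c>0$.
2. $\hat K$ and $\hat N$ extend holomorphically to $\Sigma_{\theta+\pi/2}$. In this sector $1+\hat N\ne0$, $\hat N\to0$ at infinity, and $\lambda\hat K(\lambda)\to0$ at zero.
3. $\phi$ maps $\Sigma_{\theta+\pi/2}$ into $\Sigma_{\theta_A+\pi/2}$.
4. For large $\lambda\in\Sigma_{\theta+\pi/2}$ we have $M^{-1}|\lambda|^\alpha\le|\phi(\lambda)|\le M|\lambda|^\alpha$ and $|\arg\phi(\lambda)|\le\beta$. ∎

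Let $A$ be the Dirichlet Laplacian. For boundary controls put $v=f$ and $B=-AG$, where $G$ is the harmonic extension of the boundary datum. For distributed controls let $v$ solve $v+N*v=F$, and let $B$ be extension by zero. In both cases $v$ is bounded when the control is, and $v$ is the control itself when $N=0$. Moreover, for some $s_0\in(0,1)$,
$$
\|(z-A)^{-1}B\|\le C|z|^{-s_0}\qquad\text{for } z\in\Sigma_{\theta_A+\pi/2},\ |z|\ge1.
$$

Let $\mathcal C$ be the boundary of $\Sigma_\vartheta\cap\{|\lambda|>R\}$, oriented upward, where $\pi/2<\vartheta<\pi/2+\theta$ and $R>0$. As in [11, Sect. 1.1], the solution is
$$
w(t)=E(t)w_0+\int_0^t\mathcal E(t-s)v(s)\,ds,\qquad
\mathcal E(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}(\phi(\lambda)-A)^{-1}B\,d\lambda .
$$
The operator $E(t)$ multiplies the eigenspace of $\mu_n$ by $e(t,\mu_n)$, where
$$
e(t,\mu)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}\frac{\phi(\lambda)}{\phi(\lambda)+\mu}\frac{d\lambda}\lambda .\tag{3}
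$$
For $\mu>0$ these integrals do not depend on $R$ or $\vartheta$. Since $\|\mathcal E(t)\|\le Ct^{\alpha s_0-1}$ on bounded intervals, $w$ is continuous in $L^2(\Omega)$ when the control is bounded.

We shall use the controllability to zero of the heat equation [3, 8] in the following form. For every $y\in L^2(\Omega)$ there is $u\in L^2(0,1;U)$ such that
$$
\int_0^1e^{sA}Bu(s)\,ds=e^Ay,\qquad \|u\|\le C\|y\|.\tag{4}
$$

#### 1.1.1 Discussion of the assumptions and of the result

For integrable kernels, Assumption 3 implies all the hypotheses of [11, Assumption 4]. The kernels which we construct are integrable. They have no Dirac term, so the corresponding systems do not reduce to the heat equation.

Item 1 of Theorem 2 covers the Caputo derivative, with or without a Riemann–Liouville integral of $\Delta w$, since then $\phi(\lambda)\sim\lambda^\alpha$. It also covers every system in Assumption 3 with $\operatorname{Re}\phi\ge0$ in the right half plane. Indeed, $\arg\phi(e^x)$ is a bounded harmonic function in a strip, so it is Lipschitz continuous in smaller strips. Hence $\beta$ can be taken arbitrarily close to $\pi/2$ by decreasing $\theta$.

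The examples in item 2 therefore necessarily violate this dissipativity condition. They mark the limits of the sectorial theory and are not proposed as models of materials.

We do not claim that $S$ is the whole set of times of controllability, and we do not decide whether a discrete set such as $\mathbb N$ can replace $S$. When (2) fails, our controls need not vanish near the final time.

### 1.2 Comments on earlier work

Lack of controllability to zero for heat equations with regular memory kernels was proved in [5, 6, 7]. The result of Halanay and Pandolfi [7] holds at the times at which the resolvent kernel is not zero. We take from that paper the comparison between a rough free solution and the smoothness of the controlled part away from the control region.

The set $\mathcal Z$ of [11] is the zero set of the first coefficient in the expansion (5) below. Wang, Zhang and Zuazua [14] gave a complete expansion of this kind for a memory term of order zero in space, with a kernel analytic on $[0,+\infty)$. They proved that its coefficients never vanish simultaneously. Souza and Vanlaere [12] obtained related obstructions for kernels which depend on the space variable. In our examples all the coefficients vanish at each of the prescribed times.

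For the Caputo equation, Lü and Zuazua [9] excluded controllability to rest. Chorfi, Et-tahri and Maniar [1] recently excluded controllability to zero by bounded interior controls. On smooth regions, item 1 extends their conclusion to boundary controls and to the largest possible range of angles.

Positive results are known for heat equations with special memory terms; see [13], and [6] for kernels which vanish on an initial interval. Those equations are not of fractional order.

The Phragmén–Lindelöf argument in Lemma 6 is classical in weighted polynomial approximation on unbounded sets [2, 10]. Lemma 7 follows the usual potential theoretic proof of Bernstein inequalities, and the iteration in Lemma 10 is that of Graves [4].

## 2 Lack of controllability at every time

In this section the system satisfies Assumption 3. We put
$$
\Psi_k(T)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda T}\phi(\lambda)^k\frac{d\lambda}\lambda,\qquad k\ge1 .
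$$
Expanding the fraction in (3) gives, for every $n\ge0$,
$$
e(T,\mu)=-\sum_{k=1}^n\frac{\Psi_k(T)}{(-\mu)^k}
+\frac1{2\pi i}\int_{\mathcal C}e^{\lambda T}\Big(-\frac\phi\mu\Big)^n\frac{\phi}{\phi+\mu}\frac{d\lambda}\lambda .\tag{5}
$$

We fix a ball $O$ whose closure lies in $\Omega$, and in $\Omega\setminus\operatorname{cl}\Omega_a$ if the control is distributed. The next lemma is proved in the Appendix.

**Lemma 4.** *For every integrable $v$, the function $\int_0^T\mathcal E(T-s)v(s)\,ds$ is well defined and of class $C^\infty$ in $O$.*

Suppose that some $\Psi_n(T)$ is not zero, and let $n$ be the first such index. For $\mu>0$ we have $|\phi+\mu|\ge c\mu$, so the last term in (5) is $O(\mu^{-n-1})$. Hence
$$
A^nE(T)w_0+\Psi_n(T)w_0\in\operatorname{Dom}A .
$$
If $w_0$ can be steered to zero at time $T$, then $E(T)w_0$ is smooth in $O$, and so $w_0\in H^2_{\rm loc}(O)$. Therefore *controllability to zero at time $T$ requires $\Psi_k(T)=0$ for all $k\ge1$.* This condition forces a fast decay in $\mu$.

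**Lemma 5.** *Let $\Psi_k(T)=0$ for all $k\ge1$. Let $|\phi(\lambda)|\le M|\lambda|^\alpha$ on $\mathcal C$, and put $\epsilon=|\cos\vartheta|/2$. For complex $\mu\neq0$ with $-\mu\notin\phi(\mathcal C)$, the integral (3) satisfies*
$$
|e(T,\mu)|\le\frac{C_T}{\operatorname{dist}(-\mu,\phi(\mathcal C))}\exp\big(-\epsilon T(|\mu|/M)^\rho\big).
$$

**Proof.** Only the last term of (5) remains. On $\mathcal C$ we have $|e^{\lambda T}|\le C_Te^{-2\epsilon T|\lambda|}$ and
$$
e^{-\epsilon T|\lambda|}\Big|\frac\phi\mu\Big|^n\le\Big(\frac M{|\mu|}\Big)^n\Big(\frac{\alpha n}{\epsilon T}\Big)^{\alpha n}e^{-\alpha n}.
$$
If $n$ is the integer part of $\rho\epsilon T(|\mu|/M)^\rho$, the right side is at most $e^{-\alpha n}$. The remaining factor $e^{-\epsilon T|\lambda|}|\phi/\lambda|$ is integrable on $\mathcal C$. ∎

*Now we prove item 1 of Theorem 2.* Suppose that the system is controllable to zero at time $T$. Choose $R$ so large that $|\phi|\ge1$ and $|\arg\phi|\le\pi-\alpha\pi/2$ on $\mathcal C$. Then $-\phi(\mathcal C)$ does not meet $\Sigma_{\alpha\pi/2}$, and $e(T,\cdot)$ is holomorphic in this sector.

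For $\operatorname{Re}\nu\ge0$, the point $\mu=1+\nu^\alpha$ satisfies $|\mu|\ge|\nu|^\alpha$. Its distance from the complement of $\Sigma_{\alpha\pi/2}$ is at least $\sin(\alpha\pi/2)$. Lemma 5 gives
$$
|e(T,1+\nu^\alpha)|\le Ce^{-c|\nu|},\qquad\operatorname{Re}\nu\ge0 .
$$
A nonzero bounded holomorphic function $g$ in the right half plane satisfies $\int\log|g(iy)|(1+y^2)^{-1}dy>-\infty$. So $e(T,\mu)=0$ throughout $\Sigma_{\alpha\pi/2}$. But (3) gives $e(T,\mu)\to1$ as $\mu\to0^+$, a contradiction. ∎

*Next we prove that (2) is necessary in item 3.* Given $x\ge1$, take $R=Cx^\rho$ with $C$ so large that $|\phi|\ge3x$ on $\mathcal C$. Then (3) is holomorphic for $|\mu|\le2x$, is bounded there by $\exp(C_Tx^\rho)$, and equals $1$ at $\mu=0$. By Jensen's formula it has $O(x^\rho)$ zeros in $(0,x]$. If $E(T)=0$, every $\mu_n\le x$ is among them. ∎

## 3 Controllability to the target 0 at prescribed times

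From now on $\beta>\pi-\alpha\pi/2$, $N=0$ and $T_{j+1}\ge qT_j$. Replacing $K(t)$ by $K(ct)$ replaces $\phi(\lambda)$ by $\phi(\lambda/c)$, and solutions $w(t)$ by $w(ct)$. So *we may assume that $T_1$ is as large as we wish.*

We start from a symbol which maps the imaginary axis onto a chain of loops. The loops force polynomials in this symbol to vary slowly near the imaginary axis. The conditions $\Psi_k(T_j)=0$ for different $j$ then involve different frequencies, and a small change of variable can satisfy them all. The proof has four steps:

1. we define the initial symbol;
2. we solve a linear moment problem for several times at once;
3. we correct the symbol and obtain the kernel;
4. we construct the controls.

A holomorphic function is called *real* if it commutes with complex conjugation. We write $\langle y\rangle=\sqrt{1+y^2}$. Unless indicated otherwise, constants depend on the sequence $(T_j)$ only through $q$.

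### 3.1 The initial symbol

Fix $\gamma\in(\pi-\beta,\alpha\pi/2)$ and put $h=\pi-\gamma-\alpha\pi/2>0$. Fix $\gamma'<\alpha\pi/2$ larger than both $\gamma$ and $\alpha\pi/2-h$. The segment $[i\gamma',i(\pi-\gamma')]$ then lies inside the circle with center $i\alpha\pi/2$ and radius $h$. Let
$$
W(x)=\alpha x+h\,\frac{\sin\omega x}{\sinh(\omega\pi/2)} .
$$
We have $|\operatorname{Im}W|\le\pi-\gamma<\beta$ for $|\operatorname{Im}x|\le\pi/2$. With $\omega s=(2k+1)\pi+u$ and $h'=h\coth(\omega\pi/2)$,
$$
W\Big(s+\frac{i\pi}2\Big)=\frac{(2k+1)\pi\alpha}\omega+\Big[\frac{\alpha u}\omega-h'\sin u+i\Big(\frac{\alpha\pi}2-h\cos u\Big)\Big].\tag{6}
$$

For large $\omega$, the equation $\alpha u/\omega=h'\sin u$ has a root $u_0\in(\pi/2,\pi)$, and $u_0\to\pi$ as $\omega\to\infty$. For $|u|\le u_0$ the bracket describes a closed loop. Its tangent vectors at $u=\pm u_0$ are $\alpha/\omega-h'\cos u_0\pm ih\sin u_0$, so the crossing is transversal. As $\omega\to\infty$, the loop tends uniformly to the circle above, described once.

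We fix $\omega$ so large that $h'>\alpha/\omega$ and that, for every $k$, the $k$-th loop of (6) winds around the rectangle
$$
\mathsf R_k=\Big\{x:\ \frac{2k\pi\alpha}\omega\le\operatorname{Re}x\le\frac{(2k+2)\pi\alpha}\omega,\quad\gamma'\le\operatorname{Im}x\le\pi-\gamma'\Big\}.
$$
The derivative of (6) is periodic and never zero.

Choose $\varphi\in(\pi/2,\beta)$ so close to $\pi/2$ that $\alpha\varphi<\pi/2$ and $\sup_{|\operatorname{Im}x|\le\varphi}|\operatorname{Im}W|<\beta$. The initial symbol is
$$
\phi_0(\zeta)=\frac\zeta{\zeta+1}\exp W\big(\log(\zeta+L)\big),\qquad L\ge1 .
$$
In $\Sigma_\varphi$, the argument of the first factor is bounded by $\varphi$ and tends to zero at infinity. The argument of the second factor tends to zero on bounded sets as $L\to\infty$. So we can fix $L$ such that $\phi_0(\Sigma_\varphi)\subseteq\Sigma_\beta$.

Let $V$ be the union of $\Sigma_\varphi$ and a disc about zero, of radius less than $1/2$, on which $|\phi_0|\le\mu_1/2$. In $V$ the derivative $\phi_0'$ is bounded and
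$$
|\phi_0(\zeta)|\asymp|\zeta|(1+|\zeta|)^{\alpha-1}.\tag{7}
$$

We shall integrate upward along the hyperbolas
$$
H_\sigma:\quad\zeta_\sigma(y)=iy-\sigma\langle y\rangle,\qquad y\in\mathbb R .
$$
The open region to the right of $H_\sigma$ is denoted $D_\sigma$. It is star shaped about zero, and its closure lies in $V$ for small $\sigma>0$.

Let $P=\{\mu_n\}$ if (2) holds, and $P=\emptyset$ otherwise. Let $\mathcal R$ be the space of real rational functions whose finite poles lie in $-P$ and are at most double. It contains the real polynomials. Fix $\kappa$ with $\alpha<\kappa<\pi/(2\varphi)$, and let $\chi$ be one of the functions
$$
\chi_0(\zeta)=\frac{\phi_0'(\zeta)}{\zeta+1},\qquad
\chi_\mu(\zeta)=\frac{\mu\,e^{-(1+\zeta)^\kappa}}{\phi_0(\zeta)+\mu}\quad(\mu\ge\mu_1).
$$
Our test functions form the real vector space
$$
\mathcal T_\chi=\{g=\chi\cdot(r\circ\phi_0):\ r\in\mathcal R\}.
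$$

The loops enter through the next two lemmas, proved in the Appendix. They hold for $0<\sigma\le\sigma_*$. The constants $\sigma_*$ and $C$ do not depend on $\chi$, $g$, $\sigma$ or $\tau$.

**Lemma 6.** *Let $\tau\ge1$, and let $g=\chi\cdot(r\circ\phi_0)\in\mathcal T_\chi$ satisfy $|g(\zeta_\sigma(y))|\le e^{\tau\langle y\rangle}$ for all $y$. Then $|g(\zeta)|\le e^{C\tau(1+|\zeta|)}$ in $V$. If $P=\emptyset$, then also $|r(z)|\le e^{C\tau(1+|z|)^\rho}$ in $\mathbb C$.*

**Lemma 7.** *Let $\tau\ge1$, and let the real function $\psi\in C^2(\mathbb R)$ satisfy $|\psi^{(k)}(y)|\le\tau\langle y\rangle^{1-k}$ for $k=0,1,2$. If $g\in\mathcal T_\chi$ and $|g(\zeta_\sigma(y))|\le e^{\psi(y)}$ for all $y$, then $|g'(\zeta_\sigma(y))|\le C\tau e^{\psi(y)}$ for all $y$.*

### 3.2 The linear problem

Let $\delta>0$ be small, with $3\delta\le\sigma_*$ and $\delta<\varphi-\pi/2$. It will be fixed in Lemma 9, and until then no constant depends on it.

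For $\delta\le\sigma\le3\delta$, we call a function $\Lambda$ *$\sigma$-admissible* if it is real and holomorphic near $\operatorname{cl}D_\sigma$, vanishes at zero, and satisfies
$$
|\Lambda(\zeta)-\zeta|+|\Lambda'(\zeta)-1|+(1+|\zeta|)|\Lambda''(\zeta)|\le\delta/4\quad\text{on }\operatorname{cl}D_\sigma .\tag{8}
$$
Then $\operatorname{Re}\Lambda(\zeta_s(y))\le-\frac34s\langle y\rangle$ for $\delta\le s\le\sigma$. We write $\|\cdot\|_\sigma$ for the supremum norm on $H_\sigma$.

**Lemma 8.** *Let $\delta$ be small, $\Lambda$ be $\sigma$-admissible, $T\ge1/\delta$, $g\in\mathcal T_\chi$ and $\Phi=e^{T\Lambda}g$. Then*
$$
\|\Phi'-T\Phi\|_\sigma\le C\delta T\|\Phi\|_\sigma,\tag{9}
$$
$$
|\Phi(\zeta_\sigma(y))|\le e^{-T(\sigma-\sigma')\langle y\rangle/2}\|\Phi\|_{\sigma'}\qquad(\delta\le\sigma'\le\sigma).\tag{10}
$$

**Proof.** For $\sigma'\le s\le\sigma$ put
$$
\psi_s(y)=-T\operatorname{Re}\Lambda(\zeta_s(y))-\tfrac12T(s-\sigma')\langle y\rangle .
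$$
By (8), this function satisfies the hypothesis of Lemma 7 with $\tau=C\delta T$. The case $s=\sigma'=\sigma$ gives (9), because $\Phi'-T\Phi=T(\Lambda'-1)\Phi+e^{T\Lambda}g'$.

To prove (10), let $g\ne0$ and consider
$$
\Theta(s,y)=|g(\zeta_s(y))|e^{-\psi_s(y)}=|\Phi(\zeta_s(y))|e^{T(s-\sigma')\langle y\rangle/2}.
$$
Since $g$ has at most polynomial growth, $\Theta\to0$ as $|y|\to\infty$, uniformly in $s$. So $\Theta$ attains its maximum on $[\sigma',\sigma]\times\mathbb R$. At a maximum point, Lemma 7 gives $|g'/g|\le C\delta T$. Hence, for small $\delta$,
$$
\partial_s\log\Theta=\langle y\rangle\big(T/2-\operatorname{Re}(\Phi'/\Phi)\big)<0
$$
at that point. The maximum must therefore occur at $s=\sigma'$, which proves (10). ∎

Fix a $\sigma$-admissible $\Lambda$, and times $t_1,\dots,t_n$ with $t_1\ge1/\delta$ and $t_{j+1}\ge qt_j$. Let $X$ be the real Banach space of the real functions $a$, holomorphic in $D_\sigma$ and continuous on its closure, for which
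$$
\|a\|_X=\sup_{D_\sigma}|a|+\int_{H_\sigma}|a|\,|d\zeta|<\infty .
$$
Let $Y$ be the space of $n$-tuples $\ell=(\ell_1,\dots,\ell_n)$ of linear functionals $\mathcal T_\chi\to\mathbb R$ for which
$$
\|\ell\|_Y=\max_j\ t_j^{-1/2}\sup_{g\ne0}\frac{|\ell_j(g)|}{\|e^{t_j\Lambda}g\|_\sigma}<\infty .
$$
We define the bounded operator $\mathcal L:X\to Y$ by
$$
(\mathcal La)_j(g)=\frac1{2\pi i}\int_{H_\sigma}a\,e^{t_j\Lambda}g\,d\zeta .
$$
These numbers are real, by symmetry.

**Lemma 9.** *If $\delta$ is small enough, then for every $\ell\in Y$ there is $a\in X$ with*
$$
\mathcal La=\ell,\qquad\|a\|_X\le Ct_n^{3/2}\|\ell\|_Y .
$$
*The choice of $\delta$ and $C$ does not depend on $n$, on the $t_j$, or on $\sigma$, $\Lambda$, $\chi$.*

**Proof.** For an integer $p\ge2$ let
$$
m(t)=(te^{1-t})^p,\qquad\hat m(u)=\frac{e^pp!}{(u+p)^{p+1}} .
$$
Let $\zeta^*=\zeta_\sigma(y^*)$ and $\zeta\in\operatorname{cl}D_\sigma$. The number $u=t_j(\zeta-\zeta^*)$ satisfies $\operatorname{Re}u\ge-\sigma|\operatorname{Im}u|$, and so $|u+p|\ge c(1+|u|)$. Thus $t_j\hat m(t_j(\zeta-\zeta^*))$ is holomorphic in $D_\sigma$ and bounded by $C_pt_j$, and its $L^1$ norm on $H_\sigma$ is at most $C_p$.

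*First we show that this kernel selects the time $t_j$.* Let $\Phi=e^{t_l\Lambda}g$ with $\|\Phi\|_\sigma\le1$, and let $t=t_l/t_j$. We claim that
$$
\Big|\frac1{2\pi i}\int_{H_\sigma}t_j\hat m\big(t_j(\zeta-\zeta^*)\big)\Phi(\zeta)\,d\zeta-m(t)\Phi(\zeta^*)\Big|\le C_p\min(1,\delta t).\tag{11}
$$
The bound by $C_p$ is clear. For the other bound, write $\Phi[y]=\Phi(\zeta_\sigma(y))$ and
$$
k_\sigma(y)=\frac{t_j}{2\pi i}\,\hat m\big(t_j(\zeta_\sigma(y)-\zeta_\sigma(y^*))\big)\zeta_\sigma'(y).
$$
Let $k_0$ be the same expression with $\sigma=0$. Then
$$
|k_0(y)|+\delta^{-1}|k_\sigma(y)-k_0(y)|\le C_pt_j(1+t_j|y-y^*|)^{-3}.
$$
Both kernels have integral zero, since $\hat m$ has a primitive which vanishes at infinity. Laplace inversion gives $\int k_0(y)e^{it_l(y-y^*)}dy=m(t)$. So the difference in (11) equals
$$
\int(k_\sigma-k_0)\big(\Phi[y]-\Phi[y^*]\big)\,dy+\int k_0\big(\Phi[y]-e^{it_l(y-y^*)}\Phi[y^*]\big)\,dy .
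$$
By (9) we have $|\partial_y\Phi[y]-it_l\Phi[y]|\le C\delta t_l$. The two differences involving $\Phi$ are therefore bounded by $Ct_l|y-y^*|$ and $C\delta t_l|y-y^*|$, respectively. This proves (11).

*Next we construct an approximate solution.* Let $\|\ell\|_Y\le1$. The Hahn–Banach and Riesz theorems give complex measures $\nu_j$ on $H_\sigma$, of total variation at most $t_j^{1/2}$, such that $\ell_j(g)=\operatorname{Re}\int e^{t_j\Lambda}g\,d\nu_j$. Put
$$
b(\zeta)=\sum_{j=1}^n\int t_j\hat m\big(t_j(\zeta-\zeta^*)\big)\,d\nu_j(\zeta^*),\qquad
a(\zeta)=\tfrac12\big(b(\zeta)+\overline{b(\bar\zeta)}\big).
$$
Then $\|a\|_X\le C_p\sum_jt_j^{3/2}\le C_pt_n^{3/2}$. Also, $(\mathcal La)_l(g)$ is the real part of the corresponding integral with $b$ in place of $a$. Since $m(1)=1$, estimate (11) gives
$$
\|\mathcal La-\ell\|_Y\le\max_l\Big[\sum_{t\ne1}m(t)t^{-1/2}+C_p\sum_t\min(1,\delta t)t^{-1/2}\Big],
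$$
where $t$ runs over the ratios $t_l/t_j$, $1\le j\le n$.

By lacunarity, the first sum is at most $C_q\max(qe^{1-q},q^{-1}e^{1-1/q})^{p-1}$, and this maximum is less than $1$. The second sum is at most $C_q\sqrt\delta$, as one sees by splitting it at $t=1/\delta$. We choose first $p$ and then $\delta$ so that $\|\mathcal La-\ell\|_Y\le1/2$.

Finally, we repeat the construction on the successive errors. The resulting series converges geometrically in $X$ to an exact solution. ∎

*From now on $\delta$ is fixed, and constants may depend on it.*

### 3.3 The correction of the symbol

Here $\chi=\chi_0$. For $\operatorname{Re}\lambda<0$ let $\operatorname{Ei}(\lambda)=\int_{-\infty}^\lambda e^u\,du/u$, computed along a horizontal half line. Then $|\operatorname{Ei}(\lambda)|\le|e^\lambda|/|\lambda|$. For $g\in\mathcal T_{\chi_0}$ we put
$$
I_T(\Lambda)g=\frac1{2\pi i}\int_{H_\sigma}(\zeta+1)\operatorname{Ei}\big(T\Lambda(\zeta)\big)g(\zeta)\,d\zeta .
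$$
If $\Lambda$ is $\sigma$-admissible, Cauchy's theorem allows us to replace $H_\sigma$ by any $H_s$ with $\delta\le s\le\sigma$.

**Lemma 10.** *If $T_1$ is large enough, there is a $\delta$-admissible $\Lambda$ such that $I_{T_j}(\Lambda)=0$ for every $j$.*

**Proof.** Put $\eta_n=T_n^{-1/2}$ and $\sigma_n=3\delta-2(\eta_1+\dots+\eta_n)$. For large $T_1$ we have $T_1\ge1/\delta$ and $\sigma_n\ge2\delta$ for all $n$. Starting from $\Lambda_0(\zeta)=\zeta$, we construct $\sigma_n$-admissible functions $\Lambda_n$ with $I_{T_j}(\Lambda_n)=0$ for $j\le n$.

Suppose that $\Lambda=\Lambda_{n-1}$ has been found. We use the spaces $X$ and $Y$ associated with $\Lambda$, with $\sigma=\sigma_{n-1}-\eta_n$, and with the times $T_1,\dots,T_n$. For $\|a\|_X\le T_n^{-3}$ put
$$
\Lambda^a=\Lambda\cdot\Big(1+\frac a{\zeta+1}\Big),\qquad
\mathcal I(a)=\big(I_{T_j}(\Lambda^a)\big)_{j\le n}.
$$
The functions $1/(\zeta+1)$ and $\Lambda/(\zeta+1)$ are uniformly bounded on $D_\sigma$. So $|\Lambda^a-\Lambda|\le CT_n^{-3}$, and $\operatorname{Re}\Lambda^a\le-\delta\langle\operatorname{Im}\zeta\rangle/2$ between $H_\delta$ and $H_\sigma$. Thus the integrals are defined, and their path can still be moved in this region.

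The first $n-1$ components of $\mathcal I(0)$ vanish. We compute the last one on $H_{\sigma_{n-1}}$ and use (10), which gives
$$
\|\mathcal I(0)\|_Y\le C\int_{\mathbb R}e^{-\sqrt{T_n}\langle y\rangle/2}dy\le Ce^{-\sqrt{T_n}/4}.\tag{12}
$$

At each point of $H_\sigma$, the derivative of $(\zeta+1)\operatorname{Ei}(T_j\Lambda^a)$ with respect to the value of $a$ is
$$
\frac{e^{T_j\Lambda^a}}{1+a/(\zeta+1)}=e^{T_j\Lambda}\big(1+O(T_n^{-2})\big).
$$
Consequently, in the ball of radius $T_n^{-3}$,
$$
\|\mathcal I(a)-\mathcal I(\tilde a)-\mathcal L(a-\tilde a)\|_Y\le CT_n^{-2}\|a-\tilde a\|_X .\tag{13}
$$

Let $a_0=0$ and $a_{k+1}=a_k-b_k$, where $b_k$ is the solution of $\mathcal Lb_k=\mathcal I(a_k)$ given by Lemma 9. As long as the iterates stay in the ball, (13) gives
$$
\|\mathcal I(a_{k+1})\|_Y\le CT_n^{-1/2}\|\mathcal I(a_k)\|_Y\le\tfrac12\|\mathcal I(a_k)\|_Y .
$$
By (12), the sum of the norms $\|b_k\|_X$ is then at most $CT_n^{3/2}e^{-\sqrt{T_n}/4}$, which is less than $T_n^{-3}$ for large $T_1$. So the iterates do stay in the ball, and they converge to a solution of $\mathcal I(a)=0$. We put $\Lambda_n=\Lambda^a$. This function is real and vanishes at zero.

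It remains to check (8). If $\zeta\in\operatorname{cl}D_{\sigma_n}$, the disc about $\zeta$ of radius $c\eta_n(1+|\zeta|)$ lies in $D_\sigma$. By Cauchy's estimates, passing from $\Lambda_{n-1}$ to $\Lambda_n$ increases the left side of (8) by at most $C\eta_n^{-2}T_n^{-3}=CT_n^{-2}$. The sum of these numbers over all $n$ is less than $\delta/4$ for large $T_1$. This completes the induction.

If $S$ is finite, we take the last $\Lambda_n$. Otherwise the $\Lambda_n$ converge uniformly on $D_{2\delta}$ to a $\delta$-admissible function. The equalities $I_{T_j}(\Lambda_n)=0$ pass to the limit by dominated convergence on $H_\delta$. ∎

*Now we define the kernel.* Let $\lambda\in D_{\delta/2}$. The closed disc about $\lambda$ of radius $\delta/4$ lies in $D_\delta$, and $\zeta\mapsto\lambda+\zeta-\Lambda(\zeta)$ is a contraction of this disc. Its fixed point $Z(\lambda)$ is a real holomorphic function with bounded derivative, and $\Lambda(Z(\lambda))=\lambda$.

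From (8) and $\Lambda(0)=0$ we get $|\Lambda(\zeta)-\zeta|\le\delta|\zeta|/4$, and hence $|Z(\lambda)-\lambda|\le\delta|\lambda|/2$. With $\theta=\delta/4$, the sector $\Sigma_{\theta+\pi/2}$ lies in $D_{\delta/2}$, and $Z$ maps it into $\Sigma_\varphi$. We put
$$
\phi=\phi_0\circ Z,\qquad
K(t)=\frac1{2\pi i}\int_{H_{\delta/4}}e^{\lambda t}\frac{\phi(\lambda)}\lambda\,d\lambda .
$$
By (7), the function $\phi(\lambda)/\lambda$ is holomorphic in $D_{\delta/2}$, with modulus comparable to $(1+|\lambda|)^{\alpha-1}$. So $K$ is real analytic for $t>0$, and $|K(t)|\le Ct^{-\alpha}e^{-\delta t/8}$. Cauchy's formula gives $\lambda\hat K(\lambda)=\phi(\lambda)$. Since $\phi(\Sigma_{\theta+\pi/2})\subseteq\Sigma_\beta$, Assumption 3 holds with $\theta_A=\beta-\pi/2$.

Let $r(z)$ be either $z^k$ with $k\ge1$, or $z/(z+\mu)$ with $\mu\in P$. Then $r(0)=0$ and $r'\in\mathcal R$. We substitute $\zeta=Z(\lambda)$, move the path to $H_\delta$, and integrate by parts:
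$$
\frac1{2\pi i}\int_{\mathcal C}e^{T_j\lambda}r(\phi)\frac{d\lambda}\lambda
=\frac1{2\pi i}\int_{H_\delta}e^{T_j\Lambda}r(\phi_0)\frac{\Lambda'}\Lambda\,d\zeta
=-I_{T_j}(\Lambda)\big(\chi_0\cdot(r'\circ\phi_0)\big)=0 .
$$
No pole is crossed: the only zero of $\Lambda$ is the simple zero at the origin, where $r(\phi_0)$ vanishes too. Therefore
$$
\Psi_k(T_j)=0\quad(k\ge1),\qquad e(T_j,\mu)=0\quad(\mu\in P).\tag{14}
$$
If (2) holds, this says that $E(T_j)=0$ for every $j$. *This proves item 3 of Theorem 2, and also item 2 under condition (2).*

### 3.4 The construction of the controls

It remains to prove item 2 when $P=\emptyset$. We apply Lemma 5 with $\vartheta=\pi/2+\theta/2$. By (7), the constant $M$ does not depend on $T_1$. So (14) gives
$$
|e(T_j,\mu)|\le C_j\,e^{-c_0T_j\mu^\rho},\qquad\mu\ge\mu_1,\tag{15}
$$
with $c_0>0$ independent of $T_1$. We compare this decay with the cost of reaching an eigenfunction in the fixed time $t_0=1/\delta$.

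**Lemma 11.** *There is a constant $C_0$, independent of $T_1$, $\Omega_a$ and $\Gamma_a$, with the following property. If $A\xi=-\mu\xi$, with $\mu\in\{\mu_n\}$, there is a control $v\in C^\infty(\mathbb R;U)$, zero for $t\le0$, which steers $0$ to $\xi$ at time $t_0$. It satisfies*
$$
\sup_t\|v^{(k)}(t)\|_U\le M_k\,e^{C_0\mu^\rho}\|\xi\|,\qquad k\ge0,
$$
*with $M_k$ independent of $\mu$ and $\xi$.*

**Proof.** Consider the functional $\chi_\mu\cdot(r\circ\phi_0)\mapsto r(-\mu)$ on $\mathcal T_{\chi_\mu}$. If $\|e^{t_0\Lambda}g\|_\delta\le1$, then $|g|\le e^{2\langle y\rangle}$ on $H_\delta$. By Lemma 6, the functional is then at most $e^{C\mu^\rho}$ in absolute value.

Lemma 9, with $\sigma=\delta$ and the single time $t_0$, represents this functional by some $a\in X$ with $\|a\|_X\le Ce^{C\mu^\rho}$. With $b(\zeta)=\mu\,a(\zeta)e^{-(1+\zeta)^\kappa}$, we obtain
$$
\frac1{2\pi i}\int_{H_\delta}e^{t_0\Lambda}\,b\,\frac{r(\phi_0)}{\phi_0+\mu}\,d\zeta=r(-\mu)\tag{16}
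$$
for every polynomial $r$. By dominated convergence of the Taylor series, (16) also holds for entire functions $r$ of exponential type, because $\alpha<1$.

By (4) there is $u$ with $\int_0^1e^{sA}Bu(s)\,ds=\xi$ and $\|u\|\le Ce^\mu\|\xi\|$. We put
$$
\tilde u(z)=\int_0^1e^{sz}u(s)\,ds,\qquad
\hat v(\lambda)=b(Z(\lambda))\,Z'(\lambda)\,\tilde u(\phi(\lambda)).
$$
Since $\kappa\varphi<\pi/2$, $\alpha<\kappa$ and $\rho>1$, we have
$$
\|\hat v(\lambda)\|_U\le Ce^{C_0\mu^\rho}e^{-c|\lambda|^\kappa}\|\xi\|\quad\text{in }D_{\delta/2}.
$$
Inversion along the imaginary axis gives a smooth control $v$, zero for $t\le0$, with the stated bounds.

Let $\xi'$ be any real eigenfunction, $A\xi'=-\mu'\xi'$, and put $r(z)=\langle\tilde u(z),B^*\xi'\rangle$. This entire function has exponential type, and $r(-\mu')=\langle\xi,\xi'\rangle$. Laplace inversion and the substitution $\zeta=Z(\lambda)$ give
$$
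\langle w(t_0),\xi'\rangle=\frac1{2\pi i}\int_{H_\delta}e^{t_0\Lambda}\,b\,\frac{r(\phi_0)}{\phi_0+\mu'}\,d\zeta .
$$
If $\mu'=\mu$, this equals $\langle\xi,\xi'\rangle$ by (16). If $\mu'\ne\mu$, then $r(-\mu')=0$. Applying (16) to the entire function $(z+\mu)r(z)/(z+\mu')$ shows that the integral is zero. Hence $w(t_0)=\xi$. ∎

We now require also $c_0T_1\ge C_0+1$. Fix $j$ and $w_0$, and let $\xi_n$ be the component of $-E(T_j)w_0$ in the eigenspace of $\mu_n$. Let $v_n$ be the control given by Lemma 11 for $\xi_n$. By (15),
$$
\sup_t\|v_n^{(k)}(t)\|_U\le C_jM_k\,e^{-\mu_n^\rho}\|w_0\| .
$$
By Weyl's law, the series $v=\sum_nv_n$ converges uniformly together with all its derivatives. The control $v(t-T_j+t_0)$ steers $w_0$ to zero at time $T_j$. This completes the proof of Theorem 2. ∎

## A Appendix

### A.1 The proof of Lemma 4

Let $z\in\Sigma_{\theta_A+\pi/2}$, $|z|\ge1$, $u\in U$ and $y=(z-A)^{-1}Bu$. Then $\|y\|\le C\|u\|$, and $\Delta y=zy$ in a fixed neighborhood of $\operatorname{cl}O$. For a cutoff function $\eta$ supported in that neighborhood,
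$$
(z-A)(\eta y)=y\,\Delta\eta-2\operatorname{div}(y\nabla\eta).
$$
The spectral theorem gives $\|(z-A)^{-1}\|_{H^{-1}\to L^2}\le C|z|^{-1/2}$. Hence
$$
\|\eta y\|\le C|z|^{-1/2}\|y\|_{L^2(\operatorname{supp}\eta)}.
$$
Using nested cutoffs and $\Delta^ky=z^ky$, we get $\|\Delta^ky\|_{L^2(O)}\le C_{k,l}|z|^{-l}\|u\|$ for all $k$ and $l$.

We take $z=\phi(\lambda)$, with $R$ large and $\alpha l>1$, and integrate over $\mathcal C$. This gives $\|\Delta^k\mathcal E(t)u\|_{L^2(O)}\le C_k\|u\|$, uniformly for $0<t\le T$. Integration in time and interior elliptic regularity finish the proof. ∎

### A.2 The proofs of Lemmas 6 and 7

**Proof of Lemma 6.** *First we use the loops.* For large $s$ and small $\sigma$,
$$
\log\phi_0(\zeta_\sigma(e^s))=W(s+i\pi/2)+O(\sigma+e^{-s}),\tag{17}
$$
and the same estimate holds for the derivatives in $s$. In particular, $|\phi_0'(\zeta_\sigma(y))|\ge cy^{\alpha-1}$ for large $y$. It follows that all the functions $\chi$ satisfy, with uniform constants,
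$$
|\chi|\le C\ \text{ in }V,\qquad|\chi(\zeta_\sigma(y))|\ge e^{-Cy}\ \text{ for large }y .
$$
Thus $|r(\phi_0(\zeta_\sigma(y)))|\le e^{C\tau y}$ for large $y$.

Transversal crossings and winding numbers persist under small $C^1$ perturbations, and the loops of (6) are translates of one another. So, for $\sigma\le\sigma_*$ and all large $k$, the curve (17) has a closed loop which winds around $\mathsf R_k$. This loop lies in the strip $|\operatorname{Im}x|<\pi$, where $r(e^x)$ is holomorphic.

On the loop we have $s\le(2k+2)\pi/\omega$. Hence $e^s\le e^{2\pi/\omega}|e^x|^\rho$ for every $x\in\mathsf R_k$. The maximum principle and the reality of $r$ give
$$
\log|r(z)|\le C\tau(1+|z|)^\rho\quad\text{outside}\quad
\mathcal B=\{|z|<R_0\}\cup\Sigma_{\gamma'}\cup(-\Sigma_{\gamma'}),\tag{18}
$$
for a fixed $R_0$.

*Next we estimate inside $\mathcal B$.* Fix an integer $p>\rho$ and put
$$
Q(z)=\prod_{\mu\in P}\big(1-(-z/\mu)^p\big),
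$$
with $Q=1$ if $P=\emptyset$. Condition (2) and summation by parts give $\log|Q(z)|\le C|z|^\rho$. The function $Q^2r$ is entire, has order at most $\rho$, and satisfies (18).

For a large fixed $R_1$, the function $z^2+R_1$ maps $\operatorname{cl}\mathcal B$ into the sector $|\arg(\cdot)|\le2\gamma'$. Its modulus there is comparable to $(1+|z|)^2$. So, for $0<s<\pi/(2\gamma')$, the function $u_s(z)=\operatorname{Re}(z^2+R_1)^{s/2}$ is harmonic in $\mathcal B$ and comparable to $(1+|z|)^s$.

Because $\gamma'<\alpha\pi/2$, we can choose $s$ with $\rho<s<\pi/(2\gamma')$. *This is where the hypothesis $\beta>\pi(1-\alpha/2)$ is used.* We apply the maximum principle in $\mathcal B$ to
$$
\log|Q^2r|-C\tau u_\rho-\epsilon u_s
$$
and let $\epsilon\to0^+$. The result is
$$
\log|Q^2r|\le C\tau(1+|z|)^\rho\quad\text{in }\mathbb C .
$$
For $P=\emptyset$, this is the second assertion of the lemma.

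*Finally we divide by $Q^2$.* Let $z\in\phi_0(V)$, so that $z\in\Sigma_\beta$ or $|z|\le\mu_1/2$. The disc about $z$ of radius $c(1+|z|)$ contains no pole of $r$. So $\log|r(z)|$ is at most the mean of $\log|Q^2r|+2\log^-|Q|$ over this disc.

Since $Q(0)=1$, Jensen's formula shows that the mean of $\log^-|Q|$ on any circle about zero does not exceed that of $\log^+|Q|$. The mean of $\log^-|Q|$ over our disc is therefore at most $C(1+|z|)^\rho$. Hence $\log|r(z)|\le C\tau(1+|z|)^\rho$ on $\phi_0(V)$, and (7) gives the first assertion. ∎

**Proof of Lemma 7.** Fix $y_0$ and put $l=c\langle y_0\rangle$. If $c\le1/2$ and $\sigma_*$ are small, then $\zeta_\sigma$ extends holomorphically to the disc $|y-y_0|\le l$, with values in $V$. For $|x|\le l$ put
$$
g_1(x)=g(\zeta_\sigma(y_0+x))\exp\Big(-\psi(y_0)-\psi'(y_0)x-\frac{\tau x^2}{\langle y_0\rangle}\Big).
$$
Taylor's formula for $\psi$ gives $|g_1|\le1$ on the real diameter. Lemma 6 gives $|g_1|\le e^{C\tau l}$ on the whole disc.

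In either half disc, the harmonic measure of the semicircle at the point $x$ is at most $C|x|/l$. Hence $|g_1(x)|\le e^{C\tau|x|}$. Cauchy's estimate on the circle $|x|=c/\tau$ now gives $|g_1'(0)|\le C\tau$. Since $|\psi'(y_0)|\le\tau$ and $|\zeta_\sigma'(y_0)|\ge1$, the lemma follows. ∎
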